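\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Frozen-Set Projection Algorithms for Implicit Convex Feasibility Problems with General Nonexpansive Point-to-Set Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
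\maketitle

\begin{abstract}
We consider the implicit convex feasibility problem $x\in K(x)$ in a Hilbert space, where the closed convex set $K(x)$ depends nonexpansively on $x$ in the Hausdorff distance. Existing convergence theorems need more: a convex proximity function, a bounded range, or an endpoint-type condition. We show that the existence of a solution is enough. Our algorithm only projects onto the sets $K(x)$. It finds a point with $\dist(x,K(x))\le\varepsilon$ after $O((R/\varepsilon)^4\log^3(R/\varepsilon))$ projections, independently of the dimension, where $R$ is the initial distance to the solution set. In contrast, the usual frozen-set iteration and the gradient method both fail on an example in the plane, for every choice of step sizes. For inconsistent problems we prove a set-valued version of Pazy's theorem. For translation-type operators we determine the optimal number of projections, which is $(1+o(1))R^2/\varepsilon^2$, and we give a simultaneous algorithm for multi-split multiple-set problems with a common translation. No dimension-free guarantee is possible for any Lipschitz constant larger than one.
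\end{abstract}

\section{Introduction}\label{sec:intro}

A feasibility problem is called \emph{implicit} when its constraint sets move with the unknown. Let $\HH,\HH_1,\dots,\HH_t$ be real Hilbert spaces and let $A_j:\HH\to\HH_j$ be bounded linear operators. Let $C_i:\HH\to2^{\HH}$ and $Q_h^j:\HH_j\to2^{\HH_j}$ be point-to-set operators with nonempty, closed, and convex values. The \emph{multi-split multiple-set implicit convex feasibility problem} of Censor and Dey \cite{CD} asks for $x^*\in\HH$ with
\begin{equation}
x^*\in\bigcap_{i=1}^rC_i(x^*)\quad\text{and}\quad A_jx^*\in\bigcap_{h=1}^{\ell_j}Q_h^j(A_jx^*),\qquad j=1,\dots,t.\tag{MSMS-ICFP}\label{MS}
\end{equation}
If all the sets are frozen at a point $x$, an explicit convex problem remains. Its solution set is
\begin{equation}\label{eq:K}
K(x):=\Big\{y\in\bigcap_{i=1}^rC_i(x)\;\Big|\;A_jy\in\bigcap_{h=1}^{\ell_j}Q_h^j(A_jx),\ j=1,\dots,t\Big\}.
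\end{equation}
Thus the solution set of \eqref{MS} is $\varTheta=\{x\mid x\in K(x)\}$. When there is a single constraint, $K=C_1$. We call one evaluation of the metric projection $P_{K(x)}(z)$ a \emph{frozen projection}, and we measure infeasibility by the \emph{residual}
\[
\rho(x):=\dist(x,K(x)).
\]
This paper asks when frozen projections suffice to make the residual small, and how many are needed.

\subsection{Previous work and motivation}

Implicit convex feasibility first appeared in sensor network positioning \cite{GTSC}. Censor, Gibali, Lenzen and Schn\"orr \cite{CGLS} treated sets that undergo a fixed rotation, a fixed scaling and a linear shift. They asked what can be done for nonlinear shifts and variable rotations \cite[Section 5]{CGLS}. Censor and Dey carried the linear theory over to \eqref{MS} and asked about general point-to-set operators \cite[Remark 3.4]{CD}.

Our starting point is the work of Dey, Gibali and Reich \cite{DGR}. For smooth translation-type operators $x\mapsto g(x)+\varOmega$, they apply gradient methods to a Bregman proximity function. They obtain a solution and an $O(1/k)$ rate when this function is convex, and only stationarity otherwise. They also observe that methods which freeze the sets can diverge for expansive translations, and they list general operators among their open problems. This leads to the following question.

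\medskip
\emph{Suppose that the sets change shape arbitrarily, but no faster than the point moves. Can every consistent problem then be solved by frozen projections?}
\medskip

The same question arises in fixed point theory. Strict set-valued contractions are covered by Nadler's iteration \cite{Nad}; see \cite{VX} for complexity questions. A nonexpansive operator with bounded range can be approximated by contractions, at a cost that depends on the size of the range. On bounded domains there are also generic convergence results \cite{BMP}. For Mann-type iterations, the difficulty is that a point of $K(x)$ may be farther from a solution $x^*$ than $x$ is. It has been avoided in three ways: by using $x^*$ in the definition of the iteration \cite{SB,Pan}, by the \emph{endpoint condition} $K(x^*)=\{x^*\}$ \cite{SW}, or by assuming that $x\mapsto P_{K(x)}(x)$ is nonexpansive \cite{SZ}. The endpoint condition already excludes a constant set with two points. Example~\ref{ex:fail} below shows that such hypotheses cannot simply be dropped. We know of no earlier method whose residual tends to zero under consistency alone.

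\subsection{Main contributions}

Let $K$ be nonexpansive in the Hausdorff distance, and write $R:=\dist(x^0,\varTheta)$ for the starting point $x^0$.

\begin{enumerate}
\item We answer the question above affirmatively. Algorithm~\ref{alg:AMPA} reaches $\rho\le\varepsilon$ with $O((R/\varepsilon)^4\log^3(R/\varepsilon))$ frozen projections (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It requires no boundedness, smoothness, translation structure or convexity of the proximity function, and it does not need to know $R$. This is our main result.

\item We give a consistent problem in $\RR^2$ on which the usual frozen-set iteration and the gradient method keep $\rho\ge1$ forever, whatever the step sizes (Example~\ref{ex:fail}).

\item Without assuming consistency, we prove that the closure of the range of $K-I$ is convex, and that a simple iteration detects its element of least norm (Theorem~\ref{thm:pazy}). For single-valued operators this is due to Pazy \cite{Paz}.

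\item For translation-type operators we show that the best possible residual after $k$ frozen projections lies between $R/\sqrt{k+1}$ and $R/(\sqrt{k+2}-1)$ (Theorems~\ref{thm:trans} and~\ref{thm:lower}). When all constraints share one nonexpansive translation, projections onto the individual sets give an $O(1/k)$ rate for the Euclidean proximity function, convex or not (Theorem~\ref{thm:sim}).

\item We show that, for dimension-free results, the Lipschitz constant cannot exceed one, the hypothesis on $K$ cannot be replaced by the same hypothesis on each set, and the residual cannot be replaced by the distance to $\varTheta$ (Section~\ref{sec:lower}).
\end{enumerate}
For general operators our lower bound has exponent $2$. We do not claim that the exponent $4$ is optimal.

\subsection{The organization of this paper}

Section~\ref{sec:prelim} contains two auxiliary lemmas. The algorithms are stated and analyzed in Section~\ref{sec:alg}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

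\section{Preliminaries}\label{sec:prelim}

Let $C\subseteq\HH$ be nonempty, closed, and convex. A point $y\in C$ equals $P_C(z)$ if and only if
\begin{equation}\label{eq:VI}
\langle z-y,w-y\rangle\le0\quad\text{for all }w\in C.
\end{equation}
The operator $I-P_C$ is nonexpansive, and $P_{a+C}(z)=z-(I-P_C)(z-a)$ for every $a\in\HH$; see \cite{BC}.

\begin{lemma}\label{lem:proj}
For all $z,v\in\HH$ we have $\|P_C(z)-v\|^2\le\|z-v\|^2+\dist^2(v,C)$.
\end{lemma}

\begin{proof}
Put $y:=P_C(z)$ and $w:=P_C(v)$. By \eqref{eq:VI}, $\langle y-w,w-v\rangle\le\langle y-w,z-v\rangle-\|y-w\|^2$. Therefore
\begin{align*}
\|y-v\|^2&=\|y-w\|^2+2\langle y-w,w-v\rangle+\|w-v\|^2\\
&\le2\langle y-w,z-v\rangle-\|y-w\|^2+\|w-v\|^2\le\|z-v\|^2+\|w-v\|^2.\qedhere
\end{align*}
\end{proof}

The next lemma concerns Halpern's iteration \cite{Hal} for an operator that need not have a fixed point. Its proof uses the known potential function for this iteration; see \cite{Dia,Lie,PR}.

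\begin{lemma}\label{lem:halpern}
Let $T$ be a nonexpansive self-mapping of a Hilbert space. Suppose that there are a point $q$ and a number $\Delta\ge0$ such that $\|Tv-q\|^2\le\|v-q\|^2+\Delta$ for all $v$. Let
\[
v^{k+1}:=\frac1{k+2}v^0+\frac{k+1}{k+2}Tv^k,\qquad d^k:=Tv^k-v^k.
\]
Then $(k+1)\|d^k\|^2\le\Delta+2\|d^k\|\,\|q-v^0\|$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We may assume that $v^0=0$. Put $V_k:=(k+1)\big(k\|d^k\|^2-2\langle d^k,v^k\rangle\big)$. The recursion gives
\[
v^{k+1}-v^k=d^k-\frac{v^{k+1}}{k+1}=\frac{(k+1)d^k-v^k}{k+2}.
\]
Pair the first expression with $d^{k+1}$ and the second with $d^k$. Since $T$ is nonexpansive,
\[
0\ge\|d^{k+1}-d^k\|^2+2\langle d^{k+1}-d^k,v^{k+1}-v^k\rangle=\frac{V_{k+1}-V_k}{(k+1)(k+2)}.
\]
Hence $V_k\le V_0=0$, that is, $k\|d^k\|^2\le2\langle d^k,v^k\rangle$. The hypothesis at $v=v^k$ reads $\|d^k\|^2+2\langle d^k,v^k-q\rangle\le\Delta$. Adding these two inequalities proves the lemma.
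\end{proof}

\section{Frozen-set algorithms for MSMS-ICFP}\label{sec:alg}

Given positive weights $\alpha_i$ and $\beta_h^j$, the Euclidean proximity function of \cite{CD,DGR} is
\[
p(x):=\frac12\sum_{i}\alpha_i\dist^2\big(x,C_i(x)\big)+\frac12\sum_{j,h}\beta_h^j\dist^2\big(A_jx,Q_h^j(A_jx)\big).
\]
Put $\Lambda:=\sum_i\alpha_i+\sum_{j,h}\beta_h^j\|A_j\|^2$. Comparing $x$ with $P_{K(x)}(x)$ in each term shows that
\begin{equation}\label{eq:prox}
p(x)\le\frac\Lambda2\,\rho(x)^2\quad\text{whenever }K(x)\ne\varnothing.
\end{equation}

\subsection{Analytical properties of frozen projections and an algorithm}

\begin{assumption}\label{ass}
The operator $K:\HH\to2^{\HH}$ has nonempty, closed, and convex values, and it is nonexpansive in the Hausdorff distance:
\begin{equation}\label{eq:ne}
\dist\big(y,K(x')\big)\le\|x-x'\|\quad\text{for all }x,x'\in\HH\text{ and }y\in K(x).
\end{equation}
\end{assumption}

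The values may be unbounded. The results of this subsection apply to any such $K$; the representation \eqref{eq:K} is needed only for statements about $p$.

\begin{example}\label{ex:classes}
Assumption~\ref{ass} holds in each of the following cases.
\begin{itemize}
\item[(a)] $K(x)=g(x)+\varOmega$, where $g$ is nonexpansive and $\varOmega$ is nonempty, closed, and convex.
\item[(b)] $K(x)=g(x)+U(x)\varOmega$, where $\varOmega$ is also bounded, $U(x)$ is a bounded linear operator, and $\operatorname{Lip}(g)+\operatorname{Lip}(U)\sup_{\omega\in\varOmega}\|\omega\|\le1$. This allows nonlinear shifts, scalings and rotations, as in the question of \cite{CGLS}.
\item[(c)] $K(x)$ is the closed convex hull of $\{g(x)\mid g\in\mathcal G\}$, where $\mathcal G$ is any nonempty family of nonexpansive mappings.
\end{itemize}
Indeed, in each case a dense subset of $K(x)$ consists of values at $x$ of nonexpansive selections of $K$. Our algorithm does not assume that such selections exist.
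\end{example}

We first show that the standard methods do not work under Assumption~\ref{ass}.

\begin{example}\label{ex:fail}
On $\RR^2$, let $K(x)=C_1(x)$ be the segment with endpoints
\[
g_1(x):=\Big(\sqrt{x_1^2+\tfrac34x_2^2},\ \tfrac12x_2\Big),\qquad g_2(x):=\Big(x_1+1,\ \sqrt{x_2^2+20}\Big).
\]
Both mappings are nonexpansive and $g_1(0)=0$. So Assumption~\ref{ass} holds and $0\in\varTheta$. Let $x^0:=(0,11)$ and let $\lambda_k\ge0$ be arbitrary. We claim that each of the iterations
\begin{equation}\label{eq:standard}
x^{k+1}=x^k+\lambda_k\big(P_{K(x^k)}(x^k)-x^k\big),\qquad\quad x^{k+1}=x^k-\lambda_k\nabla\big(\tfrac12\rho^2\big)(x^k)
\end{equation}
satisfies $\rho(x^k)\ge1$ for all $k$.

Let $W:=\{x\mid x_2>10,\ \frac34x_2^2>14x_1+49\}$. This open set contains $x^0$. For $x\in W$ put $\eta:=\sqrt{x_2^2+20}-x_2$. From $2x_2\eta+\eta^2=20$ we get $0<\eta\le1$ and $19\le2x_2\eta\le20$. We have $g_2(x)-x=(1,\eta)$. The first coordinate of $g_1(x)-x$ is at least $7$, because $x_1^2+\frac34x_2^2\ge(x_1+7)^2$. Hence
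\[
\langle g_1(x)-x,g_2(x)-x\rangle\ge7-\tfrac12x_2\eta\ge2\ge\|g_2(x)-x\|^2.
\]
By \eqref{eq:VI}, $P_{K(x)}(x)=g_2(x)$, and so $\rho^2=1+\eta^2$ on $W$.

A step of the first iteration increases $x_1$ by $\lambda_k$ and increases $\frac34x_2^2$ by at least $\frac34\cdot19\lambda_k\ge14\lambda_k$. A step of the second iteration keeps $x_1$ and does not decrease $x_2$, since $\eta$ is a decreasing function of $x_2$. Both iterations therefore stay in $W$.
\end{example}

Our algorithm rests on two facts. The first is that projecting a fixed \emph{anchor}, instead of the current point, increases the squared distance to a solution by at most a constant.

\begin{proposition}\label{prop:anchor}
Suppose that Assumption~\ref{ass} holds, and let $v\in K(u)$. Then, for all $x,x^0\in\HH$,
\[
\|P_{K(x)}(x^0)-v\|^2\le\|x-u\|^2+\|x^0-v\|^2.
\]
In particular, if $x^*\in\varTheta$ and $d:=P_{K(x)}(x^0)-x$, then
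\begin{equation}\label{eq:anchor}
\|d\|^2+2\langle d,x-x^*\rangle\le\|x^0-x^*\|^2.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:proj} with $C=K(x)$ and use \eqref{eq:ne}. The choice $u=v=x^*$ gives \eqref{eq:anchor}.
\end{proof}

Inequality \eqref{eq:anchor} will produce displacements $y_i-x_i$, with $y_i\in K(x_i)$, whose \emph{mean} is small. Convexity cannot be applied to them yet, because the points $x_i$ are different. The second fact is that these points can be brought together while the mean displacement stays small.

\begin{definition}\label{def:move}
A \emph{configuration} is a finite family of pairs $(x_i,y_i)$, $0\le i<m$, with $y_i\in K(x_i)$. Its \emph{drift} is $\delta:=\frac1m\sum_i(y_i-x_i)$. Let $c_0,\dots,c_{m-1}\in\HH$ have mean $\bar c$, and let $N\ge1$ be an integer. The procedure $\textsc{Move}(c,N)$ repeats the following step $N$ times, where $\delta$ is always the drift of the current configuration:
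\begin{equation}\label{eq:move}
x_i^+:=x_i+\delta+\frac{c_i-\bar c}{N},\qquad y_i^+:=P_{K(x_i^+)}(y_i),\qquad0\le i<m.
\end{equation}
\end{definition}

The update of $y_i$ is Moreau's catching-up step \cite{Mor}. The common term $\delta$ in the update of $x_i$ is what makes the next estimate hold.

\begin{proposition}\label{prop:move}
Suppose that Assumption~\ref{ass} holds. With $Nm$ frozen projections, $\textsc{Move}(c,N)$ turns a configuration $(x_i,y_i)$ with drift $\delta$ into a configuration $(x_i',y_i')$ with drift $\delta'$ such that
\[
x_i'=x_i+c_i+w\quad\text{and}\quad\|\delta'\|^2\le\|\delta\|^2+\frac1{Nm}\sum_i\|c_i\|^2,
\]
where the vector $w$ does not depend on $i$.
\end{proposition}

\begin{proof}
The formula for $x_i'$ is clear from \eqref{eq:move}. Consider one step. The mean of the points $x_i^+$ equals the mean of the points $y_i$. Hence the new drift is $\delta^+=\frac1m\sum_i(y_i^+-y_i)$. By \eqref{eq:ne}, $\|y_i^+-y_i\|\le\|x_i^+-x_i\|$. Since $\|\cdot\|^2$ is convex and $\sum_i(c_i-\bar c)=0$,
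\[
\|\delta^+\|^2\le\frac1m\sum_i\Big\|\delta+\frac{c_i-\bar c}N\Big\|^2=\|\delta\|^2+\frac1{N^2m}\sum_i\|c_i-\bar c\|^2.
\]
Sum over the $N$ steps and use $\sum_i\|c_i-\bar c\|^2\le\sum_i\|c_i\|^2$.
\end{proof}

\subsubsection{The anchor-and-merge algorithm and its convergence}

The algorithm creates $m=2^L$ pairs and merges them along a binary tree. For $0\le\nu\le L$, the \emph{blocks of level $\nu$} are the sets
\[
B_{\nu,b}:=\{b2^\nu,\dots,(b+1)2^\nu-1\},\qquad0\le b<2^{L-\nu}.
\]
For $0\le i,j<m$ we define
\begin{equation}\label{eq:gamma}
\gamma_{ij}:=\frac1{L+1}\,\#\big\{\nu\in\{0,\dots,L\}\;\big|\;i\text{ and }j\text{ lie in the same block of level }\nu\big\}.
\end{equation}
Note that $\gamma_{ij}=\gamma_{ji}$ and $\gamma_{ii}=1$. With these weights, a single sum of the inequalities \eqref{eq:anchor} controls both the initial drift and all the distances to be closed during the merging.

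\begin{algorithm}[ht]
\caption{Anchor-and-Merge Projection Algorithm (AMPA)}\label{alg:AMPA}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0\in\HH$ and an integer $L\ge1$. Set $m:=2^L$.
\For{$i=0,1,\dots,m-1$}
\State $u_i:=x^0+\sum_{j<i}\gamma_{ij}d_j$ and $d_i:=P_{K(u_i)}(x^0)-u_i$.
\EndFor
\State Form the configuration $(x_i,y_i):=(u_i,u_i+d_i)$, $0\le i<m$.
\For{$\nu=0,1,\dots,L-1$}
\State Set $c_{2b}:=0$ and $c_{2b+1}:=x_{2b}-x_{2b+1}$ for $0\le b<2^{L-\nu-1}$.
\State Apply $\textsc{Move}(c,2^\nu m)$ to the configuration.
\State Replace the configuration by the pairs $\big(x_{2b},\frac12(y_{2b}+y_{2b+1})\big)$, indexed by $0\le b<2^{L-\nu-1}$.
\EndFor
\State \textbf{Output}: the single remaining pair $(\hat x,\hat y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\varTheta\ne\varnothing$. Put $R:=\dist(x^0,\varTheta)$. Algorithm~\ref{alg:AMPA} uses $2^L+L4^L$ frozen projections, and its output satisfies $\hat y\in K(\hat x)$ and
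\begin{equation}\label{eq:main}
\rho(\hat x)^2\le\|\hat y-\hat x\|^2\le\frac{6(L+1)}{2^L}\,R^2.
\end{equation}
In particular, $p(\hat x)\le3\Lambda(L+1)2^{-L}R^2$.
\end{theorem}

The proof uses two lemmas about the first loop. We write
\[
S_{\nu,b}:=\sum_{j\in B_{\nu,b}}d_j,\qquad E_\nu:=\sum_b\|S_{\nu,b}\|^2,\qquad E:=\sum_{\nu=0}^LE_\nu.
\]

\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem~\ref{thm:main}, $E\le6(L+1)mR^2$.
\end{lemma}

\begin{proof}
Expanding the squares and using \eqref{eq:gamma} and the definition of $u_i$, we obtain
\[
\frac E{L+1}=\sum_{i,j}\gamma_{ij}\langle d_i,d_j\rangle=\sum_i\Big(\|d_i\|^2+2\langle d_i,u_i-x^0\rangle\Big).
\]
Fix $x^*\in\varTheta$ and put $R_*:=\|x^0-x^*\|$. By \eqref{eq:anchor}, the $i$-th term on the right is at most $R_*^2+2\langle d_i,x^*-x^0\rangle$. Since $\|\sum_id_i\|^2=E_L\le E$, it follows that
\[
\frac E{L+1}\le mR_*^2+2R_*\sqrt E.
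\]
Solving this quadratic inequality and using $L+1\le m$ gives
\[
\sqrt E\le R_*\Big(L+1+\sqrt{(L+1)^2+(L+1)m}\Big)\le(1+\sqrt2)R_*\sqrt{(L+1)m}.
\]
Finally, $(1+\sqrt2)^2<6$, and $x^*\in\varTheta$ was arbitrary.
\end{proof}

\begin{lemma}\label{lem:siblings}
Let $0\le\nu<L$, and let $i$ and $i'$ be the first indices of $B_{\nu,2b}$ and $B_{\nu,2b+1}$, respectively. Then
\[
u_{i'}-u_i=\frac{L-\nu}{L+1}\,S_{\nu,2b}.
\]
\end{lemma}

\begin{proof}
Let $j<i$. Then $j\notin B_{\nu+1,b}$, so $j$ can share a block with $i$ or with $i'$ only at a level above $\nu+1$. At such levels $i$ and $i'$ lie in the same block. Hence $\gamma_{ij}=\gamma_{i'j}$, and these terms cancel in $u_{i'}-u_i$. The remaining indices $i\le j<i'$ form the block $B_{\nu,2b}$. Each of them shares a block with $i'$ exactly at the levels $\nu+1,\dots,L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the following statement by induction on $\nu=0,\dots,L$. After $\nu$ passes of the second loop, the current pairs form a configuration of size $2^{L-\nu}$. For some vector $w_\nu$, this configuration and its drift $\delta_\nu$ satisfy
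\begin{equation}\label{eq:induction}
x_b=u_{b2^\nu}+w_\nu\ \text{ for all }b,\qquad\|\delta_\nu\|^2\le\frac1{m^2}\Big(E_L+\sum_{\mu<\nu}E_\mu\Big).
\end{equation}
For $\nu=0$ this holds with $w_0=0$, because $\delta_0=S_{L,0}/m$. Suppose that it holds for some $\nu<L$.

\emph{Step 1: moving.} By \eqref{eq:induction} and Lemma~\ref{lem:siblings}, $\|c_{2b+1}\|\le\|S_{\nu,2b}\|$, and so $\sum_i\|c_i\|^2\le E_\nu$. The procedure \textsc{Move} performs $2^\nu m$ steps on $2^{L-\nu}$ pairs, which takes $m^2$ frozen projections. By Proposition~\ref{prop:move}, the squared norm of the drift grows by at most $E_\nu/m^2$. Afterwards,
\[
x_{2b}=x_{2b+1}=u_{b2^{\nu+1}}+w_{\nu+1}
\]
for a vector $w_{\nu+1}$ that does not depend on $b$.

\emph{Step 2: merging.} The points $y_{2b}$ and $y_{2b+1}$ now lie in the same convex set $K(x_{2b})$, and so does their midpoint. Hence the new pairs form a configuration, and it has the same drift. This completes the induction.

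For $\nu=L$ we obtain $\hat y\in K(\hat x)$ and $\|\hat y-\hat x\|^2\le E/m^2$. Lemma~\ref{lem:energy} gives \eqref{eq:main}, and \eqref{eq:prox} gives the bound on $p$. The total number of frozen projections is $m+Lm^2$.
\end{proof}

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\varepsilon\le R/2$. Run Algorithm~\ref{alg:AMPA} from $x^0$ with $L=1,2,\dots$ until $\|\hat y-\hat x\|\le\varepsilon$. The procedure stops with $\rho(\hat x)\le\varepsilon$ after at most
\[
c\,(R/\varepsilon)^4\log^3(R/\varepsilon)
\]
frozen projections, where $c$ is an absolute constant.
\end{corollary}

\begin{proof}
Put $s:=(R/\varepsilon)^2\ge4$, and let $L$ be the least positive integer with $2^L\ge6(L+1)s$. By \eqref{eq:main}, the procedure stops at this value of $L$ at the latest. Minimality gives $2^L<12Ls$. Hence $L=O(\log s)$ and $2^L=O(s\log s)$. All the runs together use at most $\frac43(L+1)4^L=O(s^2\log^3s)$ frozen projections.
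\end{proof}

\subsubsection{The inconsistent case}

We now allow $\varTheta=\varnothing$. Let $D$ be the closure of the set of displacements $\{y-x\mid x\in\HH,\ y\in K(x)\}$.

\begin{theorem}\label{thm:pazy}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] The set $D$ is convex. Its element $d^*$ of least norm satisfies $\|d^*\|=\inf\rho$ and
\[
\langle y-x,d^*\rangle\ge\|d^*\|^2\quad\text{for all }x\in\HH\text{ and }y\in K(x).
\]
\item[(b)] For every $x^0\in\HH$, the iteration $x^{k+1}:=P_{K(x^k)}(x^0)$ satisfies $x^k/k\to d^*$ in norm.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $y_0\in K(x_0)$ and $y_1\in K(x_1)$, and let $d$ be the midpoint of $y_0-x_0$ and $y_1-x_1$. The operator $K(\cdot)-d$ satisfies Assumption~\ref{ass}. For this operator, the two pairs $(x_i,y_i-d)$ form a configuration with drift zero. Apply Proposition~\ref{prop:move} with $c_0=0$ and $c_1=x_0-x_1$, and average the two resulting pairs. We obtain a point $x$ and a point $y\in K(x)$ with
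\[
\|y-x-d\|^2\le\frac{\|x_0-x_1\|^2}{2N}.
\]
Since $N$ is arbitrary, $d\in D$. By passing to limits, the closed set $D$ is midpoint convex, and hence convex. The equality $\|d^*\|=\inf\rho$ is the definition of $D$, and the inequality is \eqref{eq:VI} for $d^*=P_D(0)$.

(b) Fix $u$ and $v\in K(u)$. Put $a:=\|v-u\|$, $b:=\|x^0-v\|$ and $s_k:=\|x^k-u\|$. Proposition~\ref{prop:anchor} gives $s_{k+1}\le\sqrt{s_k^2+b^2}+a$. By induction, $s_k\le\sqrt{s_0^2+kb^2}+ka$. Taking the infimum over $(u,v)$, we see that $\bar d^k:=(x^k-x^0)/k$ satisfies $\limsup_k\|\bar d^k\|\le\|d^*\|$. The vector $\bar d^k$ is a mean of displacements, so it lies in $D$ by (a). By \eqref{eq:VI}, $\|\bar d^k-d^*\|^2\le\|\bar d^k\|^2-\|d^*\|^2$, and therefore $\bar d^k\to d^*$.
\end{proof}

\begin{remark}
Part (a) is a theorem of the alternative: either the residual can be made arbitrarily small, or one direction separates $x$ from $K(x)$ uniformly for all $x$. The anchor is essential in part (b). In Example~\ref{ex:fail} we have $d^*=0$, but the iteration $x^{k+1}=P_{K(x^k)}(x^k)$ gives $x^k/k\to(1,0)$.
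\end{remark}

\subsection{Translation-type operators and two faster algorithms}

Merging is unnecessary under the stronger condition
\begin{equation}\label{eq:P}
\|P_{K(x)}(z)-P_{K(x')}(z)\|\le\|x-x'\|\quad\text{for all }x,x',z\in\HH.
\end{equation}
Conditions of this form are used in \cite{NS} and in \cite[Proposition 3.3]{CD}. Taking $z\in K(x)$ shows that \eqref{eq:P} implies \eqref{eq:ne}. Condition \eqref{eq:P} holds for the translation-type operators of Example~\ref{ex:classes}(a), because $I-P_\varOmega$ is nonexpansive. It does not follow from \eqref{eq:ne}: the segment with endpoints $\pm(1,x_1)$ in $\RR^2$ violates it for $z=(0,2)$, $x'=0$ and $x=(x_1,0)$ with small $x_1\neq0$.

\begin{theorem}\label{thm:trans}
Suppose that Assumption~\ref{ass} and \eqref{eq:P} hold and that $\varTheta\ne\varnothing$. Let
\[
x^{k+1}:=\frac1{k+2}\,x^0+\frac{k+1}{k+2}\,P_{K(x^k)}(x^0).
\]
Then $\rho(x^k)\le\dist(x^0,\varTheta)/(\sqrt{k+2}-1)$ for all $k\ge0$.
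\end{theorem}

\begin{proof}
The mapping $Tx:=P_{K(x)}(x^0)$ is nonexpansive by \eqref{eq:P}. Fix $x^*\in\varTheta$ and put $R_*:=\|x^0-x^*\|$. By Proposition~\ref{prop:anchor}, Lemma~\ref{lem:halpern} applies with $q=x^*$ and $\Delta=R_*^2$. It gives $(k+2)\|d^k\|^2\le(R_*+\|d^k\|)^2$. Take square roots and use $\rho(x^k)\le\|d^k\|$.
\end{proof}

With several constraints, a projection onto $K(x)$ is itself a best approximation problem. It can be avoided when the constraints share a translation. List the constraints of \eqref{MS} as $B_sx\in M_s(x)$, $s=1,\dots,S$, with weights $\omega_s$. Each triple $(B_s,M_s(x),\omega_s)$ is either $(I,C_i(x),\alpha_i)$ or $(A_j,Q_h^j(A_jx),\beta_h^j)$. We assume that
\begin{equation}\label{eq:common}
M_s(x)=B_sg(x)+\varOmega_s,\qquad s=1,\dots,S,
\end{equation}
where $g:\HH\to\HH$ is nonexpansive and each $\varOmega_s$ is nonempty, closed, and convex. The next algorithm applies Halpern's weights to correction vectors of Dykstra type \cite{BD}.

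\begin{algorithm}[ht]
\caption{Anchored Simultaneous Projection Algorithm (ASPA)}\label{alg:ASPA}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0\in\HH$. Set $v_s^0:=0$ for all $s$.
\For{$k=0,1,2,\dots$}
\State For all $s$, set $z_s^k:=B_sx^k-v_s^k$ and $v_s^{k+1}:=\frac{k+1}{k+2}\big(P_{M_s(x^k)}(z_s^k)-z_s^k\big)$.
\State $x^{k+1}:=x^0+\frac1{2\Lambda}\sum_s\omega_sB_s^*v_s^{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Suppose that \eqref{eq:common} holds and that $\varTheta\ne\varnothing$. Then Algorithm~\ref{alg:ASPA} satisfies
\[
p(x^k)\le\frac{2\Lambda\dist^2(x^0,\varTheta)}{k+1}\quad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
Give the product of the $S$ target spaces the inner product $\frac1{2\Lambda}\sum_s\omega_s\langle v_s,v_s'\rangle$. Put $Bx:=(B_sx)_s$ and $\varOmega:=\prod_s\varOmega_s$. Then $\|B\|^2\le\frac12$ and $x^k=x^0+B^*v^k$. Let $F:=I-g$. The nonexpansiveness of $g$ means that
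\begin{equation}\label{eq:coco}
\|Fx-Fx'\|^2\le2\langle Fx-Fx',x-x'\rangle.
\end{equation}
For a point $v$ of the product space, write $x:=x^0+B^*v$ and define $Tv:=(P_\varOmega-I)(BFx-v)$. By \eqref{eq:common}, $v^{k+1}=\frac{k+1}{k+2}Tv^k$. By \eqref{eq:coco},
\[
\|Tv-Tv'\|^2\le\|v-v'\|^2-2\langle x-x',Fx-Fx'\rangle+\tfrac12\|Fx-Fx'\|^2\le\|v-v'\|^2.
\]
Fix $x^*\in\varTheta$, and put $R_*:=\|x^0-x^*\|$ and $e:=Fx-Fx^*$. Since $BFx^*\in\varOmega$, another use of \eqref{eq:coco} gives
\begin{align*}
\|Tv\|^2=\dist^2(BFx-v,\varOmega)\le\|v-Be\|^2&\le\|v\|^2-2\langle x-x^0,e\rangle+\tfrac12\|e\|^2\\
&\le\|v\|^2+2R_*\|e\|-\tfrac12\|e\|^2\le\|v\|^2+2R_*^2.
\end{align*}
Lemma~\ref{lem:halpern} with $q=v^0=0$ yields $\|Tv^k-v^k\|^2\le2R_*^2/(k+1)$. The $s$-th component of $Tv^k-v^k$ is $P_{M_s(x^k)}(z_s^k)-B_sx^k$. Hence $\|Tv^k-v^k\|^2\ge p(x^k)/\Lambda$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

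An \emph{$N$-step method} on $\RR^n$ is any deterministic procedure of the following kind. It starts from $x^0=0$. For $k=1,\dots,N$, it chooses a pair $(x^k,z^k)$ on the basis of the earlier answers and receives $P_{K(x^k)}(z^k)$. It then outputs a point $\hat x$. We use the resisting-oracle technique of Nemirovsky and Yudin \cite{NY} with a shift operator; compare the single-valued lower bound in \cite{PR}.

\begin{theorem}\label{thm:lower}
Let $\kappa,R>0$ and $n\ge3N+3$. For every $N$-step method on $\RR^n$ there are a linear subspace $\varOmega$ and an affine $\kappa$-Lipschitz mapping $g$ such that $K(x)=g(x)+\varOmega$ satisfies $\dist(0,\varTheta)\le R$ and
\begin{equation}\label{eq:lower}
\rho(\hat x)\ge R\Big(\sum_{j=1}^{N+1}\kappa^{-2j}\Big)^{-1/2}.
\end{equation}
In particular, $\rho(\hat x)\ge R/\sqrt{N+1}$ if $\kappa=1$, and $\rho(\hat x)\ge R\sqrt{\kappa^2-1}$ if $\kappa>1$.

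Suppose that the method also receives $\nabla(\frac12\rho^2)(x^k)$. Then, for every $\theta\in(0,1)$, the same statement holds with a $\mathcal C^\infty$ mapping $g$ in place of an affine one, and with $\theta R$ in place of $R$ in \eqref{eq:lower}.
\end{theorem}

\begin{proof}
Let $\varphi(s):=R-s$. For orthonormal vectors $e_1,\dots,e_{N+1},w$, to be chosen below, put
\[
g(x):=\kappa\varphi(\langle x,w\rangle)e_1+\kappa\sum_{j=1}^N\langle x,e_j\rangle e_{j+1},\qquad\varOmega:=\{e_1,\dots,e_{N+1}\}^\perp.
\]
The mapping $g$ is $\kappa$-Lipschitz, and $Rw\in\varTheta$. Write $a_0(x):=\varphi(\langle x,w\rangle)$ and $a_j(x):=\langle x,e_j\rangle$. Then
\begin{equation}\label{eq:answers}
P_{K(x)}(z)=z-\sum_{j=1}^{N+1}\langle z,e_j\rangle e_j+g(x),\qquad\rho(x)^2=\sum_{j=1}^{N+1}\big(\kappa a_{j-1}(x)-a_j(x)\big)^2.
\end{equation}

When the method submits $(x^k,z^k)$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all the points submitted so far. After the output, choose $e_{N+1}$ and $w$ orthogonal to $e_1,\dots,e_N$, to all the submitted points, and to $\hat x$. This is possible because $n\ge3N+3$. The points $x^k$ and $z^k$ are then orthogonal to $w$ and to every $e_j$ with $j\ge k$. By \eqref{eq:answers}, the $k$-th answer involves only $e_1,\dots,e_k$, so it can be given at step $k$.

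At the output we have $a_0(\hat x)=\varphi(0)$ and $a_{N+1}(\hat x)=0$. Hence
\[
\sum_{j=1}^{N+1}\kappa^{-j}\big(\kappa a_{j-1}(\hat x)-a_j(\hat x)\big)=\varphi(0),
\]
and \eqref{eq:lower} follows from the Cauchy--Schwarz inequality.

For the last assertion, take a smooth $1$-Lipschitz function $\varphi$ with $\varphi(R)=0$ that equals $\theta R$ near $0$. Then $\nabla a_0(x^k)=0$, and the terms of $\rho^2$ with $j>k$ vanish at $x^k$ together with their gradients. So the gradient at $x^k$ also involves only $e_1,\dots,e_k$, and the same argument applies.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:trans} and~\ref{thm:lower}, the optimal dimension-free number of frozen projections for nonexpansive translations is $(1+o(1))R^2/\varepsilon^2$ as $\varepsilon/R\to0$. For single-valued operators it is of order $R/\varepsilon$ \cite{Lie,PR}. Gradients of the proximity function do not improve the worst case over smooth translations. The case $\kappa>1$ shows that the failure of frozen-set methods for expansive translations, observed in \cite{DGR}, cannot be repaired with a dimension-free bound.
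\end{remark}

\begin{proposition}\label{prop:limits}
Let $\kappa,R>0$ and $n\ge N+3$.
\begin{itemize}
\item[(a)] For every $N$-step method on $\RR^n$ there is a translation-type operator satisfying Assumption~\ref{ass} such that $\dist(0,\varTheta)=R$ and $\dist(\hat x,\varTheta)\ge R$.
\item[(b)] Suppose that the method receives both $P_{C_1(x^k)}(z^k)$ and $P_{C_2(x^k)}(z^k)$ at each step. Then there are operators $C_1,C_2$ with affine $\kappa$-Lipschitz translations such that $\dist(0,\varTheta)=R$ and $\dist(\hat x,C_1(\hat x))+\dist(\hat x,C_2(\hat x))\ge\kappa R$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a unit vector $e$. After the run, we choose a unit vector $w$ orthogonal to $e,x^1,\dots,x^N,\hat x$. In both constructions the sets at points $x\perp w$ do not depend on $w$, so the answers can be given in advance.

(a) Let $K(x):=\{y\mid\langle y,e\rangle\ge\|x-Rw\|\}$. Then $\varTheta=\{Rw+se\mid s\ge0\}$, and this set has distance $R$ from $w^\perp$.

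(b) Let $C_1(x):=\{y\mid\langle y,e\rangle=\kappa(R-\langle x,w\rangle)\}$ and $C_2(x):=e^\perp$. The solution nearest to $0$ is $Rw$. The parallel hyperplanes $C_1(\hat x)$ and $C_2(\hat x)$ are at distance $\kappa R$ from each other.
\end{proof}

\section{Conclusion}\label{sec:concl}

Every consistent implicit convex feasibility problem whose frozen solution set is nonempty and moves nonexpansively can be solved to any residual accuracy by polynomially many frozen projections, independently of the dimension. The standard iterations \eqref{eq:standard} do not have this property. For translation-type operators, the complexity is known up to a factor $1+o(1)$.

Two questions remain. First, under Assumption~\ref{ass} alone, the optimal exponent of $R/\varepsilon$ lies between $2$ and $4$, and we do not know its value. Second, Proposition~\ref{prop:move} uses the Hilbert norm, and we do not know whether it has an analogue for the Bregman projections of \cite{DGR}.

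\end{document}
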